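\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bw}{\mathbf w}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\mathbf g}
\newcommand{\bG}{\mathbf G}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bh}{\mathbf h}
\newcommand{\bPi}{\mathbf\Pi}
\newcommand{\bDelta}{\mathbf\Delta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

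\title{Perfect Parallelization Without Convexity:\\ Tight Rates for Mini-Batch SGD with Classical Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg and Derezi\'nski recently proved that, on quadratic problems in the interpolation regime, classical momentum lets SGD turn a mini-batch of size $m$ into an $m$-fold saving in iterations, up to a saturation point. We extend their theorem to every smooth interpolating problem that satisfies the Polyak--\L{}ojasiewicz (PL) inequality, convex or not, and we determine the rate up to absolute constants. If the objective has PL constant $\mu$ and curvature at least $-\ell$, then SGD with constant Nesterov momentum obeys the same law as on quadratics, with the condition numbers multiplied by $1+\ell/\mu$. Heavy ball pays one further term, proportional to the variation of the curvature. Explicit constructions show that no constant step size and momentum parameter can improve any of these terms, at any mini-batch size. On quadratics, our result also lowers the polynomial prefactor of the original bound.
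\end{abstract}

\section{Introduction}
We study the stochastic optimization problem
\begin{align}
\min_{\bw\in\R^d}\ F(\bw):=\E_{\xi\sim\mathcal D}\big[f(\bw;\xi)\big]\label{e:problem}
\end{align}
in the \emph{interpolation regime}, where one point minimizes all of the losses $f(\cdot;\xi)$. This is the usual model for training overparameterized predictors \cite{mbb}. Let $\bg_t$ be the average of $m$ independent stochastic gradients at $\bw_t$. Mini-batch SGD with classical momentum is the iteration
\begin{align}
\bw_{t+1}=\bw_t-\alpha\bg_t+\beta\big[(\bw_t-\omega\bg_t)-(\bw_{t-1}-\omega\bg_{t-1})\big],\qquad \omega\in[0,\alpha].\label{e:method}
\end{align}
The endpoint $\omega=0$ is Polyak's heavy ball momentum (HBM, \cite{polyak}), and $\omega=\alpha$ is Nesterov's accelerated gradient (NAG, \cite{nesterov83}).

The gradients in a mini-batch can be computed in parallel, so one would like the number of iterations to fall like $1/m$. Garg and Derezi\'nski \cite{gd} call this \emph{perfect parallelization}, and prove it for \eqref{e:method} when the losses are convex quadratics. Their iteration complexity is $O\big((\kappa_f/m+\sqrt{\kappa_f})\log(\kappa_f/\epsilon)\big)$, where $\kappa_f$ is the condition number of the stochastic losses.

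The training problems that motivate this result are neither quadratic nor convex. They are more often described by the PL inequality $\|\nabla F\|^2\ge2\mu(F-F^*)$ \cite{kns,lzb}. Under this inequality, mini-batch SGD needs $\tilde O(\kappa_f\kappa_F/m+\kappa_F)$ iterations \cite{bbm}, where $\kappa_F$ is the condition number of $F$. Over the whole PL class, the term $\kappa_F$ cannot be accelerated even with exact gradients \cite{yfl}. These two results leave open which features of a nonconvex landscape determine how far momentum can parallelize SGD.

\subsection{Our contributions}
We answer this question for the whole family \eqref{e:method}, with matching upper and lower bounds.
\begin{center}
\emph{With Nesterov momentum, perfect parallelization survives nonconvexity.\\ The price is one factor, set by the most negative curvature of the objective.}
\end{center}
\textbf{Main result.} Suppose that the curvature of $F$ is at least $-\ell$, and that it varies by at most $\eta$ along any line. Every smooth function satisfies this for some $\ell$ and $\eta$. Put $\kappa_-=1+\ell/\mu$ and $\delta=\max\{0,1-2\omega/\alpha\}$. We show (Theorem~\ref{t:main} and Corollary~\ref{c:tuned}) that, with suitable constant $\alpha$ and $\beta$, the last iterate of \eqref{e:method} reaches relative error $\epsilon$ after $O(T^*\log(T^*/\epsilon))$ iterations, where
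\begin{align}
T^*=\frac{\kappa_f\kappa_-}{m}+\sqrt{\kappa_F\kappa_-}+\frac{\delta^2\eta}{\mu}.\label{e:T}
\end{align}
For NAG the last term vanishes. Since $\kappa_F\le\kappa_f$, we then have $T^*\le\tilde\kappa/m+\sqrt{\tilde\kappa}$ with $\tilde\kappa=\kappa_f\kappa_-$. Convex quadratics are the case $\ell=\eta=0$. There we recover the theorem of \cite{gd} for every $\omega$, with the prefactor $t^3$ reduced to $\min\{t,m\}^2$.

\textbf{Optimality.} For every $m$, every ratio $\omega/\alpha$ and all values of the problem parameters, no constant $\alpha$ and $\beta$ give a worst-case contraction factor better than $1-C/T^*$ (Theorem~\ref{t:lower}).

\textbf{Applications.} With $\ell=0$, plain NAG parallelizes perfectly on all smooth convex problems with quadratic growth, without restarts or averaging. This includes random projection methods for convex feasibility. With $\ell>0$, it accelerates whenever the negative curvature and $\mu$ are small compared with the positive curvature. Nothing is assumed about the shape of the set of minimizers.

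\subsection{Overview of our techniques}
\paragraph{Limitations of prior approaches.} The proof in \cite{gd} splits the dynamics along the eigenvectors of a fixed Hessian, which a non-quadratic objective does not have. The usual Lyapunov proofs of acceleration track the distance to a minimizer, so they need the negative gradient to point toward one. The PL inequality does not provide this.

\paragraph{Our approach.} We use a Lyapunov function with two parts.

\medskip
\textbf{1.~Energy: \textit{control of the velocity by a weighted trapezoid rule}.} Without friction or noise, the iteration nearly conserves a modified energy. The defect is the error of a quadrature rule whose weights depend on $\omega/\alpha$. It is at most $\ell+\delta^2\eta/4$ times the squared length of the step.

\medskip
\textbf{2.~Envelope: \textit{control of the position by a proximal point}.} In place of the distance to a minimizer, we use a Moreau envelope of $F$ with curvature of order $\mu+\ell$. When the friction $1-\beta$ exceeds a multiple of $\sqrt{\alpha(\mu+\ell)}$, the decrease of the envelope pays for both the nonconvexity and the mini-batch noise.

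\medskip
The nonconvex lower bounds come from a PL function that looks like a spurious local minimum, except for a small exit at its center. Both inertia and gradient noise can keep the iterates away from that exit.

\section{Further related work}\label{s:related}
The closest work is \cite{gd}, which builds on the stochastic contraction processes of \cite{dd}. Other analyses of the batch size of momentum methods include \cite{bcw,lcpp,whlww}.

For convex losses with quadratic growth, Woodworth and Srebro \cite{ws} attain the rate $\kappa_f/m+\sqrt{\kappa_f}$ with a restarted method whose parameters vary in time; see also \cite{ijll}. So for $\ell=0$ the rate itself is known, and our contribution is that the unmodified iteration \eqref{e:method} attains it. With exact gradients, constant Nesterov momentum was analyzed under convexity and quadratic growth in \cite{adlr}.

For nonconvex objectives, acceleration of NAG is proved in \cite{hadr,gw} under a curvature bound combined with conditions of quasar-convexity type, which make the negative gradient point toward a minimizer. A similar aiming condition gives fast rates for plain SGD \cite{ldbdm}. We assume no such condition. The geometric mean of the upper and lower curvature in \eqref{e:T} is familiar from multi-loop methods that solve proximal subproblems \cite{cdhs}. We are not aware of an earlier result of this form for classical momentum under the PL inequality, even with exact gradients.

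The special role of $\omega=\alpha/2$ is known for deterministic convex problems. It appears as a sufficient condition for acceleration in \cite{sdjs,ft}, and Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{pt} identify it as a barrier and analyze the rates near it. We claim no novelty for this threshold. The last term of \eqref{e:T} measures its effect in terms of $\eta$, which lets one theorem cover quadratic and non-quadratic problems.

Several of our tools are borrowed. The Moreau envelope was introduced as a potential for stochastic weakly convex problems by Davis and Drusvyatskiy \cite{davis}. Mai and Johansson \cite{mj} evaluated it along the auxiliary sequence of \cite{gfj} to obtain non-accelerated rates for stochastic HBM. The trapezoid rule is used in the analysis of heavy ball in \cite{mt}. Our convex lower bound adapts the polygonal cycles of Goujaud, Taylor and Dieuleveut \cite{gtd}, and slowly decaying spirals serve as strongly convex hard instances in \cite{hernanz,pt}.

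\section{Stochastic momentum framework beyond quadratics}\label{s:framework}
\paragraph{Notation.} A function is $L$-smooth if its gradient is $L$-Lipschitz. The \emph{curvature} of a smooth $F$ along a line is the second derivative of $\tau\mapsto F(\bw+\tau\be)$ with $\|\be\|=1$, which exists almost everywhere. We write $F^*=\min F$, and $\dist(\bw)$ for the distance from $\bw$ to the set of minimizers. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides logarithms.

\begin{definition}\label{d:problem}
Problem \eqref{e:problem} is an interpolating problem with parameters $(\mu,\ell,\eta,L_F,L)$ if:
\begin{enumerate}[(i)]
\item all losses $f(\cdot;\xi)$ are $L$-smooth and are minimized at a common point $\bw^*$;
\item $F$ is $\mu$-PL, that is, $\|\nabla F(\bw)\|^2\ge2\mu(F(\bw)-F^*)$ for all $\bw$;
\item $F$ is $L_F$-smooth, and on every line its curvature is at least $-\ell$ and takes values in an interval of length $\eta$ (which may depend on the line).
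\end{enumerate}
Its condition numbers are $\kappa_f=L/\mu$, $\kappa_F=L_F/\mu$ and $\kappa_-=1+\ell/\mu$.
\end{definition}
We always take
\begin{align}
0<\mu\le L_F\le L,\qquad 0\le\ell\le\min\{\eta,L_F\},\qquad\eta\le2L_F.\label{e:ranges}
\end{align}
This loses no generality for nonconstant $F$. In particular, $\ell\le\eta$ can be arranged because a function that is bounded below cannot have uniformly negative curvature on a whole line.

\begin{definition}\label{d:process}
Given $\alpha>0$, $\omega\in[0,\alpha]$, $\beta\in[0,1)$ and vectors $\bw_{-1},\bw_0$, the momentum process with mini-batch size $m$ is the sequence \eqref{e:method}, where $\bg_{-1}=\mathbf0$ and $\bg_t=\frac1m\sum_{i=1}^m\nabla f(\bw_t;\xi_t^{(i)})$ with independent samples. It starts from rest if $\bw_{-1}=\bw_0$. We write
\[
\gamma=1-\beta,\qquad r=\omega/\alpha,\qquad\delta=\max\{0,1-2r\}.
\]
\end{definition}
As in \cite{gd}, the distribution of the samples may change with $t$, provided that the mean loss remains $F$.

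\paragraph{Example 1: Stochastic contraction processes.} Let $f(\bw;\bPi)=\frac12(\bw-\bw^*)^\top\bPi(\bw-\bw^*)$ for a random matrix $\mathbf0\preceq\bPi\preceq\mathbf I$ with mean $\bar\bPi$. Then $\bDelta_t=\bw_t-\bw^*$ is the process studied in \cite{gd}, which covers randomized Kaczmarz and coordinate descent. Here $L=L_F=1$, $\mu=\lambda^+_{\min}(\bar\bPi)$ and $\ell=\eta=0$.

\paragraph{Example 2: Convex feasibility.} Let $f(\bw;\xi)$ be half the squared distance to a closed convex set $S_\xi$, where the sets have a common point. A unit gradient step is then a projection onto $S_\xi$. Suppose that $F\ge\frac{\mu_0}2\dist^2$, as holds for finite systems of linear inequalities \cite{ll}. Convexity gives $F\le\|\nabla F\|\dist$, so we may take $\mu=\mu_0/4$, $\ell=0$ and $L=L_F=\eta=1$.

\paragraph{Example 3: Nonlinear least squares.} Let $F=\frac1{2n}\sum_{i=1}^n(\phi_i(\bw)-y_i)^2$, and let $\mathbf J$ be the Jacobian of $\phi$. The PL inequality holds wherever $\mathbf J\mathbf J^\top\succeq n\mu\mathbf I$, and the curvature is at least $-\sqrt{2F}\max_i\|\nabla^2\phi_i\|$. Wide networks have small $\|\nabla^2\phi_i\|$ \cite{lzb}, which motivates the regime $\ell\ll L_F$. Those estimates hold on a ball, whereas Definition~\ref{d:problem} is global.

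\paragraph{Effect of mini-batching.} The upper bound uses the sampling only through part (a) of the next statement. Below, $\E_t$ is the expectation conditioned on the samples drawn before step $t$.
\begin{proposition}\label{p:basic}
For an interpolating problem:
\begin{enumerate}[(a)]
\item $\E_t\bg_t=\nabla F(\bw_t)$ and $\E_t\|\bg_t-\nabla F(\bw_t)\|^2\le\frac{2L}m(F(\bw_t)-F^*)$;
\item $F(\bw)-F^*\ge\frac\mu2\dist(\bw)^2$ for all $\bw$.
\end{enumerate}
\end{proposition}
Both parts are standard; see Appendix~\ref{a:basic}.

\section{Main result}\label{s:main}
Our main theorem holds for every mini-batch size, every $\omega\in[0,\alpha]$ and every initialization.

\begin{theorem}\label{t:main}
Consider the momentum process for an interpolating problem with parameters $(\mu,\ell,\eta,L_F,L)$. Suppose that $\alpha\le1/L_F$ and that $\gamma=1-\beta$ satisfies
\begin{align}
\max\Big\{3000\,\alpha\Big(\frac{L\kappa_-}m+\delta^2\eta\Big),\ 30\sqrt{\alpha\mu\kappa_-}\Big\}\le\gamma\le\frac12.\label{e:condition}
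\end{align}
Let $\rho=1-\frac{\alpha\mu}{40\gamma}$ and $R^2=\dist(\bw_0)^2+\|\bw_0-\bw_{-1}\|^2$. Then, for all $t\ge1$,
\begin{align*}
\E\big[F(\bw_t)-F^*\big]\le\frac C\alpha\,\rho^tR^2,\qquad
\E\dist(\bw_t)^2\le C\min\Big\{t^2,\frac{\kappa_-}{\gamma^2}\Big\}\rho^tR^2.
\end{align*}
\end{theorem}

\begin{corollary}\label{c:tuned}
Fix $m\ge1$ and $r\in[0,1]$. Let $\alpha=10^{-5}\min\{1/L_F,\,m/(L\kappa_-)\}$ and $\omega=r\alpha$, and let $\gamma$ equal the left side of \eqref{e:condition}. Then $\rho\le1-c/T^*$. For $\epsilon\le\frac12$, the process started from rest satisfies $\E[F(\bw_t)-F^*]\le\epsilon\,(F(\bw_0)-F^*)$ after $t=O(T^*\log(T^*/\epsilon))$ iterations.
\end{corollary}

\begin{remark}
In Example 1, let $\alpha\le1$ and $\kappa=1/(\alpha\lambda_{\min}^+(\bar\bPi))$.\footnote{In \cite{gd}, $\kappa$ is printed as $\alpha/\lambda^+_{\min}(\bar\bPi)$. The two expressions agree at $\alpha=1$, the case to which their proof reduces.} Use the initialization $\bDelta_0\in\mathrm{range}(\bar\bPi)$, $\bDelta_{-1}=\mathbf0$ of \cite{gd}, for which $\dist(\bw_t)=\|\bDelta_t\|$. With $\gamma=\max\{3000/m,30/\sqrt\kappa\}$, Theorem~\ref{t:main} gives
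\[
\E\|\bDelta_t\|^2\le C\min\{t,m,\sqrt\kappa\}^2\Big(1-c\min\Big\{\frac m\kappa,\frac1{\sqrt\kappa}\Big\}\Big)^t\|\bDelta_0\|^2 .
\]
This is \cite[Theorem 1]{gd} with a smaller prefactor in place of $t^3$. If this $\gamma$ exceeds $\frac12$, then $m$ or $\kappa$ is bounded by a constant, and $\beta=0$ gives the same bound by \cite[Proposition 1]{gd}.
\end{remark}

\begin{remark}
For $\omega\ge\alpha/2$, the total work $mT^*$ stays of order $\kappa_f\kappa_-$ for all $m\le\kappa_f\sqrt{\kappa_-/\kappa_F}$. Without momentum, the worst-case contraction factor is no better than $1-C/\kappa_F$ at any batch size (Lemma~\ref{l:quadratic}). So for large batches, momentum improves the rate by a factor of order $\sqrt{L_F/(\mu+\ell)}$. For HBM, perfect parallelization additionally requires $m=O(L\kappa_-/\eta)$.
\end{remark}

\subsection{Proof sketch}
Rescale so that $\alpha=1$ and $F^*=0$, and let $a=1-\gamma r$. Define
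\[
\bv_t=\frac{\bw_t-\bw_{t-1}+r\bg_{t-1}}a,\qquad\bz_t=\bw_t+\frac{\beta a}\gamma\bv_t .
\]
Since $a+r=1+r\beta$, the iteration \eqref{e:method} becomes
\begin{gather}
\bv_{t+1}=\beta\bv_t-\bg_t,\qquad\bz_{t+1}=\bz_t-\bg_t/\gamma,\label{e:vz}\\
\bw_{t+1}-\bw_t=a\bv_{t+1}-r\bg_t=\beta a\bv_t-(a+r)\bg_t.\label{e:step}
\end{gather}
Thus $\bz_t$ takes steps of size $1/\gamma$, using gradients that are evaluated at $\bw_t$. The complete proof is in Appendix~\ref{a:upper}.

\subsubsection{Energy: control of the velocity}
Let $\bG_t=\nabla F(\bw_t)$ and $u=1-\delta/2$. We estimate $F(\bw_{t+1})-F(\bw_t)$ by a quadrature rule with weight $u$ on $\bG_{t+1}$ and weight $1-u$ on $\bG_t$ (Lemma~\ref{l:trapezoid}). This leads to the modified potential energy
\begin{align}
U_t=F(\bw_t)-ua\ip{\bG_t}{\bv_t}+\frac{ru}2\|\bG_t\|^2 .\label{e:U}
\end{align}
Its increment involves only $\bG_t$ and $\bv_t$, apart from the noise and the quadrature error.

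\subsubsection{Envelope: control of the position}
Let $\lambda=8(\mu+\ell)$, and define the Moreau envelope and the Lyapunov function
\begin{align}
M(\bz)=\min_{\bp}\Big\{F(\bp)+\frac\lambda2\|\bz-\bp\|^2\Big\},\qquad
\Phi_t=U_t+\frac a4\|\bv_t\|^2+\frac{\gamma^2}{2\lambda}M(\bz_t).\label{e:Phi}
\end{align}
Let $\bp_t$ attain the minimum in $M(\bz_t)$. One step lowers the last term of $\Phi_t$ by $\frac\gamma2\ip{\bG_t}{\bw_t-\bp_t}$, up to terms that are offset by the energy. Lemma~\ref{l:prox} shows that this inner product dominates $\|\bG_t\|^2$, $F(\bw_t)/\kappa_-$ and $M(\bz_t)/\kappa_-$, with an error of $\frac\lambda2\|\bz_t-\bw_t\|^2\le\frac{\lambda}{2\gamma^2}\|\bv_t\|^2$.

The friction absorbs this error when $\gamma\gtrsim\sqrt\lambda$. It absorbs the noise when $\gamma\gtrsim L\kappa_-/m$, and the quadrature error when $\gamma\gtrsim\ell+\delta^2\eta$. Condition \eqref{e:condition} guarantees all three, and we obtain $\E_t\Phi_{t+1}\le\rho\,\Phi_t$.

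\section{Optimality of the rate}\label{s:lower}
Fix problem parameters satisfying \eqref{e:ranges}, and fix $m,\alpha,\omega,\beta$. The worst-case error at time $t$ is
\[
\mathrm{Err}_t=\sup\frac{\E[F(\bw_t)-F^*]}{F(\bw_0)-F^*}.
\]
The supremum is over all interpolating problems with these parameters, in any dimension, and over all starts from rest at a non-optimal point.

\begin{theorem}\label{t:lower}
There is an absolute constant $C$ such that, for all parameters satisfying \eqref{e:ranges} and all $m\ge1$, $\alpha>0$, $\omega\in[0,\alpha]$ and $\beta\in[0,1)$,
\[
\limsup_{t\to\infty}\ \mathrm{Err}_t^{1/t}\ \ge\ 1-\frac C{T^*}.
\]
\end{theorem}

The proof is in Appendix~\ref{a:lower}. Quadratics limit the progress per step to $O(\alpha\mu/\gamma)$, so a fast method needs small friction. Three instances show what happens when the friction is too small.
\begin{enumerate}
\item If $\gamma\ll\alpha\delta^2\eta$, the method cycles on a strongly convex function.
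\item If $\gamma\ll\sqrt{\alpha\ell}$, inertia keeps it orbiting around the exit of a slowly shrinking trap.
\item If $\gamma+\alpha\ell\ll\alpha L\kappa_-/m$, gradient noise keeps it away from the exit for arbitrarily long.
\end{enumerate}
The case $\beta=0$, $\ell=L_F$ shows that the rate $\kappa_f\kappa_F/m+\kappa_F$ of \cite{bbm} is tight for SGD with a constant step size.

\section{Conclusions}
We determined, up to absolute constants, the worst-case rate of mini-batch SGD with classical momentum on smooth interpolating PL problems. Negative curvature limits how far Nesterov momentum can parallelize, and heavy ball is further limited by the variation of the curvature. Our assumptions are global and our constants are not optimized. The lower bound concerns constant parameters, so it leaves open whether schedules or other algorithms can do better.

\appendix
\section{Convergence analysis}\label{a:upper}
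Replace $f(\bw;\xi)$ by $\alpha(f(\bw;\xi)-f(\bw^*;\xi))$. This multiplies $\mu,\ell,\eta,L_F,L$ by $\alpha$ and turns $(\alpha,\omega)$ into $(1,r)$, without changing the iterates. So we may assume that $\alpha=1$, that $F^*=0$, and that $F$ is $1$-smooth. In particular, $\|\nabla F\|^2\le2F$. Throughout this appendix,
\[
a=1-\gamma r\in[\tfrac12,1],\qquad s=\min\{r,\tfrac12\},\qquad u=\tfrac12+s=1-\tfrac\delta2,\qquad\lambda=8(\mu+\ell)=8\mu\kappa_- .
\]
Condition \eqref{e:condition} gives
\begin{align}
\frac{L\kappa_-}m+\delta^2\eta\le\frac\gamma{3000},\qquad\mu\kappa_-\le\frac{\gamma^2}{900},\qquad\lambda\le\frac{\gamma^2}{100}\le\frac1{400}.\label{e:small}
\end{align}

\subsection{Three inequalities for the objective}
Let $D(\bx,\by)=F(\bx)-F(\by)-\ip{\nabla F(\by)}{\bx-\by}$. In the next two lemmas, $\bx$ and $\by$ are arbitrary, $\bd=\by-\bx$, and $\bDelta=\nabla F(\by)-\nabla F(\bx)$.

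\begin{lemma}\label{l:bregman}
We have $D(\bx,\by)\ge\frac12\|\bDelta\|^2-\ell\|\bd\|^2$.
\end{lemma}
\begin{proof}
The Bregman divergence of a convex $L'$-smooth function is at least $\frac1{2L'}$ times the squared norm of the difference of its gradients \cite[Theorem 2.1.5]{nesterov04}. Applied to $F+\frac\ell2\|\cdot\|^2$, this gives
\[
D(\bx,\by)+\frac\ell2\|\bd\|^2\ge\frac{\|\bDelta+\ell\bd\|^2}{2(1+\ell)}.
\]
Since $\ip{\bDelta}{\bd}\ge-\ell\|\bd\|^2$ and $\|\bDelta\|\le\|\bd\|$, we also have
\[
\|\bDelta+\ell\bd\|^2\ge\|\bDelta\|^2-\ell^2\|\bd\|^2\ge(1+\ell)\big(\|\bDelta\|^2-\ell\|\bd\|^2\big).\qedhere
\]
\end{proof}

\begin{lemma}[Weighted trapezoid rule]\label{l:trapezoid}
We have
\[
F(\by)-F(\bx)\le\ip{u\nabla F(\by)+(1-u)\nabla F(\bx)}{\bd}-\frac{ru}2\|\bDelta\|^2+\Big(\ell+\frac{\delta^2\eta}4\Big)\|\bd\|^2 .
\]
\end{lemma}
\begin{proof}
The left side minus the first two terms on the right equals
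\[
\mathcal R=\tfrac\delta2\ip\bDelta\bd-D(\bx,\by)+\tfrac{ru}2\|\bDelta\|^2 .
\]
Let $\varphi(\tau)=F(\bx+\tau\bd)$. Then $\ip\bDelta\bd=\int_0^1\varphi''$ and $D(\bx,\by)=\int_0^1\tau\varphi''(\tau)\,d\tau$. By Lemma~\ref{l:bregman},
\[
\mathcal R\le\int_0^1k(\tau)\varphi''(\tau)\,d\tau+ru\,\ell\|\bd\|^2,\qquad k(\tau)=\tfrac\delta2-(1-ru)\tau .
\]
We have $\int_0^1k=\frac12(ru-2s)\in[-\frac{1-ru}2,0]$. The positive part $k_+$ vanishes if $\delta=0$. If $\delta>0$, then $ru\le\frac12$, so $\int_0^1k_+\le\frac{\delta^2}{8(1-ru)}\le\frac{\delta^2}4$.

Let $\varphi_0\ge-\ell\|\bd\|^2$ be the essential infimum of $\varphi''$. Since $0\le\varphi''-\varphi_0\le\eta\|\bd\|^2$ almost everywhere,
\[
\int_0^1k\varphi''=\varphi_0\int_0^1k+\int_0^1k\,(\varphi''-\varphi_0)\le\Big(\frac{1-ru}2\,\ell+\frac{\delta^2\eta}4\Big)\|\bd\|^2 .
\]
The claim follows because $ru\le1$.
\end{proof}

Since $\lambda>\ell$, the minimum defining $M(\bz)$ in \eqref{e:Phi} is attained at a unique point $\bp$, and $\nabla F(\bp)=\lambda(\bz-\bp)$.

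\begin{lemma}[Aiming at the proximal point]\label{l:prox}
For any $\bw$ and $\bz$, let $\bp$ be as above and put $J=\ip{\nabla F(\bw)}{\bw-\bp}+\frac\lambda2\|\bz-\bw\|^2$. Then
\[
\|\nabla F(\bw)\|^2\le1.01\,J,\qquad M(\bz)\le9\kappa_-J,\qquad F(\bw)\le10\kappa_-J .
\]
\end{lemma}
\begin{proof}
Expand $\|\bz-\bw\|^2$ around $\bp$, then use Lemma~\ref{l:bregman} twice together with $\lambda\ge8\ell$:
\begin{align*}
J&=D(\bw,\bp)+D(\bp,\bw)+\tfrac\lambda2\|\bz-\bp\|^2+\tfrac\lambda2\|\bw-\bp\|^2\\
&\ge\|\nabla F(\bw)-\nabla F(\bp)\|^2+\tfrac\lambda2\|\bz-\bp\|^2+2\ell\|\bw-\bp\|^2 .
\end{align*}
By Cauchy--Schwarz,
\[
\|\nabla F(\bw)\|^2\le\big(\|\nabla F(\bw)-\nabla F(\bp)\|+\lambda\|\bz-\bp\|\big)^2\le(1+2\lambda)J,
\]
which gives the first bound. The PL inequality at $\bp$ gives $F(\bp)\le\frac{\lambda^2}{2\mu}\|\bz-\bp\|^2\le8\kappa_-J$, and the second bound follows. Finally,
\[
F(\bw)=F(\bp)+\ip{\nabla F(\bw)}{\bw-\bp}-D(\bp,\bw)\le F(\bp)+J+\ell\|\bw-\bp\|^2\le\big(8\kappa_-+\tfrac32\big)J.\qedhere
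\]
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
Fix $t$ and drop it from the notation. Primes refer to time $t+1$, and $F$ stands for $F(\bw_t)$. Let $J$ be the quantity of Lemma~\ref{l:prox} at $(\bw_t,\bz_t)$, and put
\[
N=5J+\|\bv\|^2,\qquad\be=\bg-\bG,\qquad\sigma^2=\E_t\|\be\|^2,\qquad\bd=\bw'-\bw .
\]
Since $\|\bz-\bw\|\le\|\bv\|/\gamma$, the bounds \eqref{e:small} give
\begin{align}
\ip\bG{\bw-\bp}\ge J-\tfrac1{200}\|\bv\|^2 .\label{e:aim}
\end{align}

\begin{lemma}[Drift]\label{l:drift}
We have $\E_t\Phi'\le\Phi-\frac\gamma{200}N$.
\end{lemma}
\begin{proof}
We treat the three terms of \eqref{e:Phi} in turn. Apply Lemma~\ref{l:trapezoid} to $(\bw,\bw')$, and substitute $\bd=a\bv'-r\bG-r\be$ in $\ip{\bG'}{\bd}$. The terms in $\ip{\bG'}\bG$ cancel, leaving
\[
U'\le F-\tfrac{ru}2\|\bG\|^2+(1-u)\ip\bG\bd-ru\ip{\bG'}\be+\big(\ell+\tfrac{\delta^2\eta}4\big)\|\bd\|^2 .
\]
By \eqref{e:step}, $\E_t\bd=\beta a\bv-(a+r)\bG$ and $\|\bw'-\E_t\bw'\|\le2\|\be\|$. Smoothness then gives
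\[
-\E_t\ip{\bG'}\be=\E_t\ip{\nabla F(\E_t\bw')-\bG'}\be\le2\sigma^2 .
\]
Write $\mathcal E=(\ell+\delta^2\eta/4)\,\E_t\|\bd\|^2$. Subtracting \eqref{e:U}, we get
\begin{align}
\E_tU'-U\le a(\beta+u\gamma)\ip\bG\bv-\big(a(1-u)+r\big)\|\bG\|^2+2\sigma^2+\mathcal E.\label{e:d1}
\end{align}
Next, \eqref{e:vz} gives
\begin{align}
\tfrac a4\big(\E_t\|\bv'\|^2-\|\bv\|^2\big)=-\tfrac{\gamma a(1+\beta)}4\|\bv\|^2-\tfrac{\beta a}2\ip\bG\bv+\tfrac a4\big(\|\bG\|^2+\sigma^2\big).\label{e:d2}
\end{align}
For the envelope, use $M(\bz')\le F(\bp)+\frac\lambda2\|\bz-\bp-\bg/\gamma\|^2$ and $\gamma(\bz-\bp)=\gamma(\bw-\bp)+\beta a\bv$:
\begin{align}
\tfrac{\gamma^2}{2\lambda}\big(\E_tM(\bz')-M(\bz)\big)\le-\tfrac\gamma2\ip\bG{\bw-\bp}-\tfrac{\beta a}2\ip\bG\bv+\tfrac14\big(\|\bG\|^2+\sigma^2\big).\label{e:d3}
\end{align}

Now add \eqref{e:d1}--\eqref{e:d3}. The coefficient of $\ip\bG\bv$ is $\gamma au$. The coefficient of $\|\bG\|^2$ is $\frac{\gamma r}4-\gamma rs-(r-s)$, which is at most $\gamma(\frac s4-s^2)$ because $r\ge s$. Hence
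\begin{gather*}
\E_t\Phi'-\Phi\le-\gamma B+\tfrac52\sigma^2+\mathcal E,\qquad\text{where}\\
B=\tfrac12\ip\bG{\bw-\bp}+\tfrac{a(1+\beta)}4\|\bv\|^2-au\ip\bG\bv+\big(s^2-\tfrac s4\big)\|\bG\|^2 .
\end{gather*}

\emph{Lower bound on $B$.} Young's inequality gives
\[
au\ip\bG\bv\le\frac{2a(1+\beta)}9\|\bv\|^2+\frac{9au^2}{8(1+\beta)}\|\bG\|^2 .
\]
The remaining coefficient of $\|\bv\|^2$ is $a(1+\beta)/36\ge1/48$. Moreover, $\frac a{1+\beta}\le\frac{1-\gamma s}{2-\gamma}\le\frac{2-s}3$, where the last inequality is equivalent to $(1-2\gamma)(1-2s)\ge0$. Therefore
\[
\frac{9au^2}{8(1+\beta)}-s^2+\frac s4\le\frac38(2-s)\Big(\frac12+s\Big)^2-s^2+\frac s4=\frac7{16}-\Big(\frac12-s\Big)^2\Big(1+\frac{3s}8\Big)\le\frac7{16}.
\]
Together with \eqref{e:aim} and Lemma~\ref{l:prox}, this yields
\[
B\ge\big(\tfrac12-\tfrac7{16}\cdot1.01\big)J+\big(\tfrac1{48}-\tfrac1{400}\big)\|\bv\|^2\ge\tfrac1{100}N .
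\]

\emph{Error terms.} Proposition~\ref{p:basic}(a) and Lemma~\ref{l:prox} give $\sigma^2\le\frac{2L}mF\le\frac{4L\kappa_-}mN$. By \eqref{e:step} and \eqref{e:small},
\begin{align}
\E_t\|\bd\|^2\le2\|\bv\|^2+8\|\bG\|^2+4\sigma^2\le3N.\label{e:steplength}
\end{align}
Using \eqref{e:small} once more,
\[
\tfrac52\sigma^2+\mathcal E\le\Big(\frac{10L\kappa_-}m+\delta^2\eta+3\ell\Big)N\le\Big(\frac\gamma{300}+\frac{\gamma^2}{300}\Big)N\le\frac\gamma{200}N.\qedhere
\]
\end{proof}

\begin{lemma}[Size of the Lyapunov function]\label{l:size}
We have $\Phi\le\frac{\gamma^2}{5\mu}N$ and $\Phi_0\le CR^2$. Moreover,
\[
F+\|\bv\|^2+\frac{\gamma^2}{\kappa_-}\dist(\bw)^2\le C\,\Phi .
\]
\end{lemma}
\begin{proof}
From \eqref{e:U} and \eqref{e:Phi},
\begin{align}
\Phi\le F+\|\bG\|^2+\|\bv\|^2+\tfrac{\gamma^2}{2\lambda}M(\bz).\label{e:crude}
\end{align}
By Lemma~\ref{l:prox}, this is at most $\big(3\kappa_-+\frac{9\gamma^2}{80\mu}\big)N$. The first claim follows since $3\kappa_-\le\frac{\gamma^2}{300\mu}$.

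At $t=0$, we have $\|\bv_0\|\le2R$ and $\|\bG_0\|^2\le2F(\bw_0)\le R^2$. Also $M(\bz_0)\le\frac\lambda2\dist(\bz_0)^2$ and $\gamma\dist(\bz_0)\le3R$. So \eqref{e:crude} gives $\Phi_0\le CR^2$.

For the lower bound, let $\bh=\gamma(\bz-\bp)$. The last term of $\Phi$ equals $\frac14\|\bh\|^2+\frac{\gamma^2}{2\lambda}F(\bp)$, and
\[
\tfrac14\|\bh\|^2=\tfrac14\|\bh-\bG\|^2+\tfrac\gamma2\ip\bG{\bw-\bp}+\tfrac{\beta a}2\ip\bG\bv-\tfrac14\|\bG\|^2 .
\]
By \eqref{e:aim} and Lemma~\ref{l:prox}, $\ip\bG{\bw-\bp}\ge\|\bG\|^2-\frac1{100}(\|\bG\|^2+\|\bv\|^2)$. Substitute these into $\Phi$ and complete the square with $\tilde\bv=\bv-(2s+\gamma)\bG$:
\[
\Phi\ge F-A\|\bG\|^2+\tfrac a4\|\tilde\bv\|^2+\tfrac14\|\bh-\bG\|^2+\tfrac{\gamma^2}{2\lambda}F(\bp)-\tfrac1{400}\big(\|\bG\|^2+\|\bv\|^2\big),
\]
where $A=a(s+\frac\gamma2)^2-\frac{ru}2-\frac\gamma2+\frac14$. Since $ru\ge2s^2$ and $s\le\frac12$, we have $A\le\frac14+\frac{\gamma^2}4\le\frac5{16}$. Now use $\|\bv\|^2\le2\|\tilde\bv\|^2+\frac92\|\bG\|^2$ and $\|\bG\|^2\le2F$ to get
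\[
\Phi\ge\tfrac14F+\tfrac1{10}\|\tilde\bv\|^2+\tfrac14\|\bh-\bG\|^2+\tfrac{\gamma^2}{2\lambda}F(\bp).
\]
Hence $F$, $\|\bG\|^2$, $\|\bv\|^2$ and $\|\bh\|^2$ are all $O(\Phi)$. By Proposition~\ref{p:basic}(b), $\gamma^2\dist(\bp)^2\le\frac{2\gamma^2}\mu F(\bp)\le32\kappa_-\Phi$. It remains to note that $\gamma\dist(\bw)\le\|\bv\|+\|\bh\|+\gamma\dist(\bp)$.
\end{proof}

\paragraph{Finishing the proof of Theorem \ref{t:main}.} Lemmas~\ref{l:drift} and \ref{l:size} give $\E_t\Phi_{t+1}\le(1-\frac\mu{40\gamma})\Phi_t$, so $\E\Phi_t\le C\rho^tR^2$. After undoing the normalization, Lemma~\ref{l:size} gives the bound on $F$, and the bound on the distance with prefactor $\kappa_-/\gamma^2$.

It remains to obtain the prefactor $t^2$ when $t\le\sqrt{\kappa_-}/\gamma$. The first inequality in \eqref{e:steplength}, with $\sigma^2\le F$ and Lemma~\ref{l:size}, gives $\E\|\bw_{j+1}-\bw_j\|^2\le C\,\E\Phi_j\le CR^2$ for all $j$. By the triangle inequality, $\E\dist(\bw_t)^2\le Ct^2R^2$. In this range of $t$ we have $\rho^t\ge1-\frac{\mu\kappa_-}{40\gamma^2}\ge\frac12$, which completes the proof.\qed

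\paragraph{Proof of Corollary \ref{c:tuned}.} We return to the original scaling. By \eqref{e:ranges}, $\mu\kappa_-\le2L_F$ and $\eta\le2L_F$, so the chosen $\gamma$ is at most $\frac12$. Moreover,
\[
\frac\gamma{\alpha\mu}\le3000\Big(\frac{\kappa_f\kappa_-}m+\frac{\delta^2\eta}\mu\Big)+C\sqrt{\kappa_F\kappa_-}+C\kappa_-\sqrt{\frac{\kappa_f}m}.
\]
The last term is $O(T^*)$, because $\sqrt{\kappa_f/m}\le\kappa_f/m+1$ and $\kappa_-\le\sqrt{2\kappa_F\kappa_-}$. Thus $\rho\le1-c/T^*$. For a start from rest, Proposition~\ref{p:basic}(b) gives $R^2\le\frac2\mu(F(\bw_0)-F^*)$. The relative error is therefore at most $C\rho^t/(\alpha\mu)\le C(T^*)^2\rho^t$.\qed

\section{Proof of the lower bound}\label{a:lower}
Auxiliary symbols from Appendix~\ref{a:upper} are reused here with new meanings. Let $\varrho=\limsup_t\mathrm{Err}_t^{1/(2t)}$. Since $\varrho^2\ge1-2(1-\varrho)$, it suffices to prove $(1-\varrho)T^*\le C$. \emph{We assume throughout that $\varrho<1$}, as otherwise there is nothing to prove. Unless losses are specified, an instance is noiseless, meaning that $f(\cdot;\xi)=F$.

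With $b=r\beta$, the iteration \eqref{e:method} reads
\begin{align}
\bw_{t+1}-(1+\beta)\bw_t+\beta\bw_{t-1}=-\alpha\big((1+b)\bg_t-b\bg_{t-1}\big).\label{e:rec}
\end{align}
Identify $\R^2$ with $\mathbb C$. The sequences $w_t=\zeta^t$ and $\alpha g_t=Q(\zeta)\zeta^t$ satisfy \eqref{e:rec}, where
\begin{align}
Q(\zeta)=\frac{(1-\zeta)(\zeta-\beta)}{\zeta+b(\zeta-1)}=\frac{(1-\zeta)\big(\gamma-(1-\zeta)\big)}{1-(1+b)(1-\zeta)}.\label{e:Q}
\end{align}
If $\zeta=e^{i\theta}$ with $\theta\in(0,\pi)$, and $\sigma=1-\bar\zeta$, then
\begin{align}
Q(\zeta)=\frac{|\sigma|^2-\gamma\sigma}{1+b\sigma}=\frac{(1-\gamma b)|\sigma|^2+b|\sigma|^2\bar\sigma-\gamma\sigma}{|1+b\sigma|^2},\qquad\text{so }\ \im Q(\zeta)<0.\label{e:Qcircle}
\end{align}
We also fix an even $C^\infty$ cutoff $\chi:\R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$.

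\subsection{Quadratic instances}
Consider the scalar process started from rest, with $\alpha g_t=qw_t+e_t$ for some $q>0$. Solving \eqref{e:rec} gives
\begin{align}
w_t=P_t(q)w_0-\sum_{j<t}h_{t-j}e_j,\label{e:response}
\end{align}
where $P_t$ is a polynomial of degree $t$. With $p_q(\zeta)=(\zeta-1)(\zeta-\beta)+q(\zeta+b(\zeta-1))$, the generating functions are
\[
\sum_{t\ge0}P_t(q)\zeta^{-t}=\frac{\zeta(\zeta-\beta)}{p_q(\zeta)},\qquad\sum_{j\ge1}h_j\zeta^{-j}=\frac{\zeta+b(\zeta-1)}{p_q(\zeta)} .
\]

\begin{lemma}\label{l:quadratic}
For $q\in[\alpha\mu,\alpha L_F]$, we have $P_t(q)\to0$ and $\sum_jh_j^2\ge\frac1{2q(\gamma+q)}$. Moreover,
\[
\alpha L_F<4\qquad\text{and}\qquad1-\varrho\le\min\Big\{\frac{2\alpha\mu}\gamma,\ \frac2{\sqrt{\kappa_F}},\ \frac{8m}{\kappa_f}\Big\}.
\]
\end{lemma}
\begin{proof}
For such $q$, the function $\frac q{2\alpha}w^2$ is an admissible instance, so $\limsup_t|P_t(q)|^{1/t}\le\varrho$. The value $p_q(\beta)=q\beta(1-r\gamma)$ is nonzero unless $\beta=0$. Hence every nonzero root of $p_q$ is a pole of the first generating function, and both roots have modulus at most $\varrho<1$. In particular, $0<p_q(-1)\le4-q$, which gives $\alpha L_F<4$.

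On the unit circle, $|\zeta+b(\zeta-1)|\ge1$. Parseval's identity and the standard variance formula for a stable second-order autoregression give
\[
\sum_jh_j^2\ge\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|p_q(e^{i\theta})|^2}=\frac{1+p_q(0)}{(1-p_q(0))\,p_q(1)\,p_q(-1)}\ge\frac1{2q(\gamma+q)}.
\]
The last step uses $p_q(1)=q$, $1-p_q(0)=\gamma+bq$ and $p_q(1)+p_q(-1)=2(1+p_q(0))$.

Now take $q=\alpha\mu$, with roots $\zeta_1,\zeta_2$. The numbers $1-\zeta_1$ and $1-\zeta_2$ have product $q$ and sum $p_q'(1)\ge\gamma$. The smaller one in modulus is thus at most $\min\{\sqrt q,2q/\gamma\}$, and it is at least $1-\varrho$. This gives the first two bounds on $1-\varrho$.

For the third, let $f(w;\xi)=\frac12\xi w^2$, where $\xi=L$ with probability $\mu/L$ and $\xi=0$ otherwise. The $e_t$ are martingale differences with $\E e_t^2=\frac{\alpha^2\mu(L-\mu)}m\E w_t^2$. Since $\varrho<1$, the sum $S=\sum_t\E w_t^2$ is finite, and \eqref{e:response} gives
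\[
S\ge w_0^2+\frac{\alpha^2\mu(L-\mu)}m\,S\sum_jh_j^2 .
\]
Hence $\alpha(L-\mu)<2m(\gamma+\alpha\mu)$. If $\kappa_f\ge6m$, this implies $\alpha L<4m\gamma$, so $1-\varrho\le2\alpha\mu/\gamma\le8m/\kappa_f$. If $\kappa_f<6m$, the bound is trivial.
\end{proof}

\subsection{Starting from rest}
The next lemma shows that a trajectory with nonzero initial velocity can be reached from rest, at the cost of one extra dimension.

\begin{lemma}\label{l:launch}
Let $I$ be one of the intervals $[2\mu,\eta/4]$ and $[-\ell/4,\ell/4]$, and suppose that $3\mu\in I$. Let $F$ be $2\mu$-PL, with minimum $0$ and curvature in $I$. If $(\bw_t)_{t\ge0}$ satisfies \eqref{e:rec} for all $t\ge1$ with $\bg_t=\nabla F(\bw_t)$, then $\varrho\ge\limsup_tF(\bw_t)^{1/(2t)}$.
\end{lemma}
\begin{proof}
If $\beta=0$, then $(\bw_t)_{t\ge1}$ is already a process started from rest. Otherwise $1+b\ne r$, so there are vectors $\tilde\bw,\tilde\bg$ with
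\[
\tilde\bw-\alpha(1+b)\tilde\bg=\bw_1,\qquad\tilde\bw-\alpha r\tilde\bg=\bw_0-\alpha r\bg_0 .
\]
Choose $\nu\in[2\mu,3\mu]$ such that $P_t(\alpha\nu)\ne1$ for all $t\ge1$. This excludes only countably many values. Since $P_t(\alpha\nu)\to0$, there is $\varepsilon\in(0,\frac12)$ with $|P_t(\alpha\nu)-1|\ge\varepsilon$ for all $t\ge1$. For large $Y$, define
\[
\tilde F(\bw,y)=F(\bw)+\frac\nu2y^2+\ip{\tilde\bg-\nabla F(\tilde\bw)}{\bw-\tilde\bw}\ \chi\Big(\frac{\|(\bw-\tilde\bw,\,y-Y)\|}{\varepsilon Y}\Big).
\]
The sum of the first two terms is $2\mu$-PL with curvature in $I$. As $Y\to\infty$, the last term has size $O(Y)$, gradient $O(1)$ and Hessian $O(1/Y)$. On its support $y\ge Y/2$, so there the first two terms have sum at least $\nu Y^2/8$ and gradient norm at least $\nu Y/2$. For large $Y$, the function $\tilde F$ therefore has minimum $0$, is $\mu$-PL, and has curvature in $[\mu,\eta/2]$ or $[-\ell/2,\ell/2]$, respectively. By \eqref{e:ranges}, it is an admissible instance.

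Start from rest at $(\tilde\bw,Y)$, where the gradient is $(\tilde\bg,\nu Y)$. By the choice of $\tilde\bw,\tilde\bg$ and induction, the iterate at time $t\ge1$ is $(\bw_t,P_t(\alpha\nu)Y)$, a point at which the last term of $\tilde F$ and its gradient vanish. The value of $\tilde F$ there is at least $F(\bw_t)$.
\end{proof}

\subsection{A convex cycle}
This construction follows \cite{gtd}, which treats $\omega=0$.

\begin{lemma}\label{l:cycle}
We have $(1-\varrho)\,\delta^2\eta/\mu\le2^{12}$.
\end{lemma}
\begin{proof}
We may assume $\delta^2\eta\ge2^{12}\mu$, so that $\delta=1-2r>0$. By Lemma~\ref{l:quadratic}, it suffices to rule out $\gamma\le2^{-10}\alpha\delta^2\eta$. Suppose that this holds, and put $\bar\eta=\alpha\eta/8\le1$ and $\bar\mu=2\alpha\mu$. Then
\begin{align}
2\gamma+4\bar\mu\le\bar\eta\delta^2/32.\label{e:cyclecond}
\end{align}
Choose $n\ge4$ so that $q=4\sin^2(\pi/n)$ lies in $[\bar\eta\delta/16,\bar\eta\delta/4]$. This is possible because doubling $n$ divides $q$ by at most $4$. Let $\zeta=e^{2\pi i/n}$ and $\sigma=1-\bar\zeta$, so that $|\sigma|^2=2\re\sigma=q$. Write $Q=Q(\zeta)$ and $v=(Q-\bar\mu)/\bar\eta$, and let $\mathcal K$ be the regular polygon with vertices $v\zeta^j$. Define $F$ on $\mathbb C$ by
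\[
\alpha F(w)=\frac{\bar\mu}2|w|^2+\frac{\bar\eta}2\Big(|w|^2-\min_{w'\in\mathcal K}|w-w'|^2\Big).
\]
Then $\alpha\nabla F(w)=\bar\mu w+\bar\eta\,\mathrm{proj}_{\mathcal K}(w)$. The curvature of $F$ lies in $[2\mu,\eta/4]$, so $F$ is $2\mu$-PL, and its minimum is $F(0)=0$.

We claim that $\mathrm{proj}_{\mathcal K}(1)=v$. Optimality along the two edges at $v$ means that $\re(v\sigma)$ and $\re(v\bar\sigma)$ are both at least $|v|^2q/2$. Since $\im v<0<\im\sigma$, the second is the smaller of the two. So the claim is equivalent to
\begin{align}
\tfrac2q\re(Q\bar\sigma)\ge\bar\mu+|Q-\bar\mu|^2/\bar\eta.\label{e:vertex}
\end{align}
Let $N=|1+b\sigma|^2\in[1,2]$. By \eqref{e:Qcircle}, together with $\re\sigma^2=q^2/2-q$ and $b(2+\gamma)\le2r$,
\[
\tfrac{2N}q\re(Q\bar\sigma)=q\big(1-b(2+\gamma)\big)+bq^2-2\gamma\ge q\delta-2\gamma .
\]
By \eqref{e:cyclecond}, $\gamma\le q$ and $\bar\mu\le\bar\eta/2$. Hence $N|Q|^2=q^2-\gamma q^2+\gamma^2q\le q^2$, and $N$ times the right side of \eqref{e:vertex} is at most $4\bar\mu+2q^2/\bar\eta$. Now \eqref{e:vertex} follows from \eqref{e:cyclecond}, because $q\delta-2q^2/\bar\eta\ge q\delta/2\ge\bar\eta\delta^2/32$.

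By rotational symmetry, $\alpha\nabla F(\zeta^t)=Q\zeta^t$. So $w_t=\zeta^t$ satisfies \eqref{e:rec}, and $F(w_t)$ is a positive constant. Lemma~\ref{l:launch} gives $\varrho\ge1$, a contradiction.
\end{proof}

\subsection{A trap with a small exit}
Let $\psi(z)=z(1-\chi(4z))$. This function is nondecreasing, vanishes near $0$, and equals $z$ for $|z|\ge\frac14$. For $K\ge4$ and $(\bx,z)\in\R^n\times\R$, define
\[
V(\bx,z)=\frac12\|\bx\|^2+\frac{(K+\psi(z))^2}{2K}+\varepsilon_0\,z\,\chi(\|(\bx,z)\|).
\]
Here $\varepsilon_0\in(0,\frac18]$ is an absolute constant, small enough that the last term has gradient norm at most $\frac18$. The Hessian of $V$ is bounded by an absolute constant, and
\begin{align}
V(\bx,0)=\tfrac12\|\bx\|^2+\tfrac K2,\qquad\nabla V(\bx,0)=(\bx,0)\qquad\text{whenever }\|\bx\|\ge1.\label{e:trap}
\end{align}
So an iterate in the hyperplane $z=0$ can be pushed out of it only after entering the unit ball.

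\begin{lemma}\label{l:trap}
Let $\Psi$ be smooth and supported in the ball of radius $2$, with $|\Psi|\le\varepsilon_0/2$ and $\|\nabla\Psi\|\le\varepsilon_0/2$. Then $V+\Psi$ has minimum $0$, attained at $(\mathbf0,-K)$, and it is $(c_0/K)$-PL with $c_0=\varepsilon_0^2/16$.
\end{lemma}
\begin{proof}
If $\|(\bx,z)\|\le\frac12$, then $\partial_zV\ge\varepsilon_0$. If $\frac12\le\|(\bx,z)\|\le2$, then $\|\bx\|\ge\frac14$ or $\frac14\le|z|\le2$. In both cases the first two terms of $V$ have gradient norm at least $\frac14$, so $\|\nabla V\|\ge\frac18$. Thus, on the ball of radius $2$, we have $\|\nabla(V+\Psi)\|\ge\varepsilon_0/2$. We also have $0<V+\Psi\le2K$ there, so the PL inequality holds on this ball.

Outside the ball, only the first two terms of $V$ are present. If $|z|\ge\frac14$, then $\|\nabla V\|^2=\|\bx\|^2+(K+z)^2/K^2\ge2V/K$. If $|z|<\frac14$, then $\|\bx\|\ge1$, so $V\le2K\|\bx\|^2\le2K\|\nabla V\|^2$.
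\end{proof}

In the next two lemmas we assume $\ell\ge C_*\mu$, and we set
\begin{align}
\Lambda\in[c_*\ell/2,\,c_*\ell],\qquad K=\frac{c_0\Lambda}{2\mu},\qquad q=\alpha\Lambda.\label{e:scale}
\end{align}
The absolute constant $c_*$ is chosen small enough, and then $C_*$ is chosen large enough. In this way $q\le4c_*$ is as small, and $K$ is as large, as we need, and $\mu\le\Lambda\le L_F$. We pick $\Lambda$ so that $P_t(q)\ne0$ for all $t$, which excludes countably many values. Note that multiplying a $(c_0/K)$-PL function by $\Lambda$ makes it $2\mu$-PL.

\begin{lemma}[Inertia avoids the exit]\label{l:spiral}
We have $1-\varrho\le C\sqrt q/K$.
\end{lemma}
\begin{proof}
Let $\theta=\sqrt q$, and let $c_1\le\frac18$ be a small absolute constant. If $\gamma>c_1\theta$, then Lemma~\ref{l:quadratic} gives $1-\varrho\le2\alpha\mu/\gamma\le c_0\theta/(c_1K)$. So assume $\gamma\le c_1\theta$.

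\emph{The instance.} Take $n=2$, so that $x\in\mathbb C$. For a real number $k\ge K$, to be chosen below, put
\[
\rho_k=e^{-\theta/k},\qquad\zeta_k=\rho_ke^{i\theta},\qquad\nu_k=Q(\zeta_k)/q-1 .
\]
Since $1-\zeta_k=-i\theta(1+O(\theta+1/K))$, formula \eqref{e:Q} gives $|\nu_k|\le C(\theta+1/K+c_1)$. We may therefore assume, uniformly in $k\ge K$, that $|\nu_k|\le\frac18$ and that
\[
\Psi_\vartheta(x,z)=\re\big(\nu_ke^{i\vartheta}\bar x\big)\,\chi\big(\|(x,z)\|/2\big)
\]
satisfies the hypothesis of Lemma~\ref{l:trap} for every $\vartheta\in\R$. Add a coordinate $y$, write $\tau=y/k$, and define
\[
\hat F(x,z,y)=\begin{cases}\tau^2\,(V+\Psi_{-k\log\tau})(x/\tau,z/\tau)&\text{if }\tau>0,\\[2pt]
\frac12|x|^2+\frac1{2K}(K\tau+z)^2&\text{if }\tau\le0.\end{cases}
\]
For each fixed $y$, this is a $(c_0/K)$-PL function of $(x,z)$ with minimum $0$. For $\tau>0$ this follows from Lemma~\ref{l:trap} by scaling. Hence $\hat F$ is $(c_0/K)$-PL with minimum $0$.

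\emph{Its curvature.} For $\tau>0$, the difference between $\hat F$ and the quadratic in the second line is a sum of two terms of the form $\tau^2A(\bp/\tau,-k\log\tau)$. In one term $\bp=z$, and in the other $\bp=(x,z)$. In both, $A(\bp,\vartheta)$ vanishes for $\|\bp\|\ge2$, and its derivatives up to order two are bounded by absolute constants. Differentiating $\tau^jA(\bp/\tau,-k\log\tau)$ in $\bp$ or in $y$ gives $\tau^{j-1}\tilde A(\bp/\tau,-k\log\tau)$, where
\[
\tilde A=\nabla_{\bp}A\qquad\text{or}\qquad\tilde A=\tfrac1k\big(jA-\ip{\nabla_{\bp}A}{\bp}\big)-\partial_\vartheta A .
\]
So these terms have gradient $O(\tau)$ and Hessian $O(1)$, and they extend by zero to $O(1)$-smooth functions. The quadratic is $1$-smooth because $k\ge K$. Thus $\hat F$ is $C$-smooth. For small $c_*$, the function $F=\Lambda\hat F$ satisfies the hypotheses of Lemma~\ref{l:launch} with $I=[-\ell/4,\ell/4]$.

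\emph{The trajectory.} Let $(x_t,z_t,y_t)=(\zeta_k^t,\,0,\,k\rho_k^t)$. At this point $\tau=\rho_k^t$, $-k\log\tau=\theta t$ and $x_t/\tau=e^{i\theta t}$. From \eqref{e:trap} we compute
\[
\nabla_x\hat F=(1+\nu_k)x_t,\qquad\partial_z\hat F=0,\qquad\partial_y\hat F=\big(K+\re\nu_k+k\im\nu_k\big)\frac{y_t}{k^2}.
\]
Hence $\alpha\nabla_xF=Q(\zeta_k)x_t$, and \eqref{e:rec} holds in the coordinates $x$ and $z$. It holds in the coordinate $y$ provided that
\[
H(k):=K+\re\nu_k+k\im\nu_k-k^2Q(\rho_k)/q=0 .
\]
The function $H$ is continuous on $[K,\infty)$. By \eqref{e:Q}, $Q(\rho_K)\le2\gamma\theta/K$, so
\[
H(K)\ge K-\tfrac18(K+1)-2c_1K>0 .
\]
As $k\to\infty$, we eventually have $\rho_k>\beta$ and hence $Q(\rho_k)>0$. Also $\im\nu_k\to\im Q(e^{i\theta})/q$, which is negative by \eqref{e:Qcircle}. Therefore $H(k)\to-\infty$, and $H$ has a root $k\ge K$.

For this $k$, the trajectory satisfies \eqref{e:rec}, and along it $F$ is a positive multiple of $\rho_k^{2t}$. Lemma~\ref{l:launch} gives $\varrho\ge\rho_k\ge1-\theta/K$.
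\end{proof}

\begin{lemma}[Noise avoids the exit]\label{l:noise}
We have $\alpha LK/m\le800(\gamma+q)$.
\end{lemma}
\begin{proof}
Let $\bx\in\R^{n+1}$ have coordinates $x^{(0)},\dots,x^{(n)}$, with basis vectors $\be_0,\dots,\be_n$, and let $F=\Lambda V$. This function is $2\mu$-PL, and for small $c_*$ its curvature lies in $[-\ell/4,\ell/4]$. A sample $\xi$ consists of a uniform index $j\in\{1,\dots,n\}$ and an independent uniform sign. Define
\[
f(\bx,z;\xi)=F(\bx,z)\pm\frac{\Lambda K}{20}\,\sin\Big(\sqrt{\tfrac L{\Lambda K}}\;x^{(j)}\Big)\,\chi(2z/K).
\]
The mean of these losses is $F$. The added term is supported in $|z|\le K/2$, where $V\ge K/8-\varepsilon_0\ge K/20$. So every loss is nonnegative and vanishes at $(\mathbf0,-K)$. The added term has Hessian norm at most $L/20+C\sqrt{\Lambda L/K}+C\Lambda/K$, which is at most $L/2$ for large $K$. Hence the losses are $L$-smooth, and the instance is admissible. At a point with $z=0$ and $x^{(j)}=0$, the added term has gradient $\pm A\be_j$, where $A^2=\Lambda KL/400$.

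Suppose that the lemma is false. Then Lemma~\ref{l:quadratic} gives
\[
\frac{\alpha^2A^2}m\sum_{j\ge1}h_j^2\ge\frac{\alpha LK}{800\,m(\gamma+q)}>1 .
\]
Since $P_i(q)\ne0$ for all $i$, we can fix $Y$ so large that
\[
S_i:=Y^2P_i(q)^2+\frac{\alpha^2A^2}m\sum_{j=1}^ih_j^2\ \ge\ 1\qquad\text{for all }i\ge0 .
\]

Fix $t$, and start from rest at $(Y\be_0,0)$. For large $n$, with probability at least $\frac12$, the $mt$ indices sampled in the first $t$ steps are distinct. On this event we claim that, for all $i\le t$, we have $z_i=0$ and $\|\bx_i\|^2=S_i$, and that the coordinates $j\ge1$ not yet sampled are zero.

Indeed, suppose that this holds at all times before $i$. By \eqref{e:trap}, no force has acted on $z$, and every coordinate of $\bx$ has followed the linear dynamics \eqref{e:response}. Each step has added impulses of size $\alpha A/m$ to $m$ fresh coordinates. Summing the squares of the coordinates gives $\|\bx_i\|^2=S_i$, which proves the claim.

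It follows that $\E F(\bw_t)\ge\Lambda K/4$, whereas $F(\bw_0)=\Lambda(K+Y^2)/2$ does not depend on $t$. So $\inf_t\mathrm{Err}_t>0$, which contradicts $\varrho<1$.
\end{proof}

\paragraph{Finishing the proof of Theorem \ref{t:lower}.} We must show that $1-\varrho$ times each term of \eqref{e:T} is $O(1)$. Lemma~\ref{l:cycle} does this for the third term. If $\ell<C_*\mu$, then $\kappa_-=O(1)$, and Lemma~\ref{l:quadratic} handles the other two.

Otherwise, \eqref{e:scale} gives $K=\Theta(\kappa_-)$, and $q\le4\Lambda/L_F=O(\kappa_-/\kappa_F)$. Lemma~\ref{l:spiral} then gives $(1-\varrho)\sqrt{\kappa_F\kappa_-}=O(1)$. Dividing the bound of Lemma~\ref{l:noise} by $\alpha\mu$, we get
\[
(1-\varrho)\frac{\kappa_fK}m\le800\,(1-\varrho)\Big(\frac\gamma{\alpha\mu}+\frac\Lambda\mu\Big).
\]
The right side is $O(1)$, because $(1-\varrho)\gamma/(\alpha\mu)\le2$ by Lemma~\ref{l:quadratic}, and $\Lambda/\mu\le\kappa_-\le\sqrt{2\kappa_F\kappa_-}$.\qed

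\section{Proofs omitted from Section \ref{s:framework}}\label{a:basic}
\paragraph{Proof of Proposition \ref{p:basic}.} The bound $\|\nabla f(\bw;\xi)\|\le L\|\bw-\bw^*\|$ allows differentiation under the expectation, so $\bg_t$ is unbiased. A gradient step of size $1/L$ lowers $f(\cdot;\xi)$ by at least $\|\nabla f(\bw;\xi)\|^2/(2L)$. Therefore
\[
\|\nabla f(\bw;\xi)\|^2\le2L\big(f(\bw;\xi)-f(\bw^*;\xi)\big).
\]
Taking expectations bounds the variance of one sample by $2L(F(\bw)-F^*)$, and averaging $m$ independent samples divides it by $m$. This proves (a). Part (b) is the known fact that a smooth $\mu$-PL function has quadratic growth with the same constant \cite[Theorem 2 and Appendix A]{kns}.\qed

\end{document}
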